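# A Short Convergence Proof for the Hybrid Steepest Descent Method with Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Yu and Chen (2007) for the general variational inequality GVI(F,g,C), over its whole range of parameters. In that theorem $g$ is Lipschitzian, is $\delta$-strongly monotone with $\delta>1$, and fixes the solution $u^*$ of VI(F,C). We make explicit two assumptions used tacitly in the original proof: the nonexpansive mappings fix $u^*$, and the inequalities for $F$ and $g$ hold where the algorithm evaluates them. Neither can be omitted. Convergence then follows from a single estimate of $\|u_{n+1}-u^*\|$, without asymptotic regularity or weak compactness. The application to the constrained generalized pseudoinverse is recovered.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone on a set, where $k,\eta>0$, if

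$$\|F(x)-F(y)\|\le k\|x-y\|,\qquad \langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2 \tag{1.1}$$

for all $x,y$ in that set. A $1$-Lipschitzian mapping is called nonexpansive. When (1.1) holds on $C$, exactly one point $u^*\in C$ satisfies

$$\mathrm{VI}(F,C):\quad \langle F(u^*),x-u^*\rangle\ge0,\qquad \forall x\in C. \tag{1.2}$$

Problems of this kind go back to Stampacchia [1]. If $C$ is the fixed point set of a nonexpansive mapping $T$, the hybrid steepest descent method of Yamada [2] approximates $u^*$ without computing $P_C$; see also Xu and Kim [3].

**Algorithm 1.1.** Starting from $u_0\in H$, put

$$u_{n+1}=Tu_n-\lambda_{n+1}\mu F(Tu_n),\qquad n\ge0. \tag{1.3}$$

Given a second mapping $g:H\to H$, the general variational inequality asks for $u^*\in H$ with $g(u^*)\in C$ and

$$\mathrm{GVI}(F,g,C):\quad \langle F(u^*),g(x)-g(u^*)\rangle\ge0\quad\text{whenever } g(x)\in C. \tag{1.4}$$

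Zeng, Wong, and Yao [4] adapted (1.3) to this problem by adding one term.

**Algorithm 1.2.** Starting from $u_0\in H$, put

$$u_{n+1}=Tu_n-\lambda_{n+1}\mu F(Tu_n)+\theta_{n+1}\bigl(Tu_n-g(Tu_n)\bigr),\qquad n\ge0. \tag{1.5}$$

Yao and Noor [5, 6] studied modified versions of this scheme. Yu and Chen [7] then treated variable parameters and finitely many nonexpansive mappings (Algorithm 3.1 below). Their proof establishes boundedness, compares consecutive $W$-mappings, obtains asymptotic regularity from a lemma of Suzuki [8], and applies the demiclosedness principle to a weak cluster point. A second norm estimate finishes the argument. For the method without $g$, Aoyama and Kimura [9] gave a short reduction to Halpern's iteration, whose convergence must then be supplied. Is any of this machinery needed for the theorem of [7]?

We show that it is not. That theorem assumes that $g$ is $\delta$-strongly monotone with $\delta>1$, that $g(u^*)=u^*$, and that $\lambda_n/\theta_n\to0$. Thus $g-I$ is strongly monotone and vanishes at $u^*$. The term containing $g$ therefore reduces the distance to $u^*$ by a fraction of order $\theta_n$, while the term containing $F$ is a perturbation with coefficient $o(\theta_n)$. The expansion of the norm that shows this already occurs in [7, (3.7)], but the gain of order $\theta_n$ is discarded in [7, (3.11)]. Our contribution is the observation that keeping this gain proves the theorem at once. We use the hypotheses of [7], including the two tacit ones stated as (A) and (B) in Section 3.

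## 2. Preliminaries

Two elementary facts suffice, and neither is new. The first is the usual estimate for a step along a strongly monotone operator (compare [2] and [9, Lemma 2.4]). The second is a special case of a familiar lemma on sequences (see [3]). We prove both.

**Lemma 2.1.** *Suppose that $z,v\in H$ and $\gamma,L>0$ satisfy $\langle v,z\rangle\ge\gamma\|z\|^2$ and $\|v\|\le L\|z\|$. Then, for $0\le t\le\min\{\gamma/L^2,1/\gamma\}$,*

$$\|z-tv\|\le(1-\gamma t/2)\|z\|. \tag{2.1}$$

*Proof.* We have $1-\gamma t/2>0$ and

$$\|z-tv\|^2\le(1-2\gamma t+L^2t^2)\|z\|^2\le(1-\gamma t)\|z\|^2\le(1-\gamma t/2)^2\|z\|^2. \qquad\square$$

**Lemma 2.2.** *Suppose that $s_n\ge0$, $0<c_n\le1$, and $s_{n+1}\le(1-c_n)s_n+e_n$ for all large $n$. If $\sum c_n=\infty$ and $e_n/c_n\to0$, then $s_n\to0$.*

*Proof.* Fix $\varepsilon>0$. From some index $m$ on, the hypotheses hold and $e_n\le\varepsilon c_n$, so $s_{n+1}-\varepsilon\le(1-c_n)(s_n-\varepsilon)$. Iterating gives

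$$s_{n+1}-\varepsilon\le s_m\prod_{j=m}^n(1-c_j)\le s_m\exp\Bigl(-\sum_{j=m}^nc_j\Bigr)\longrightarrow0.$$

Hence $\limsup s_n\le\varepsilon$. $\square$

## 3. Modified hybrid steepest descent method

The setting is that of [7]. On $C$, the mapping $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, and $g:H\to H$ is $\sigma$-Lipschitzian and $\delta$-strongly monotone with $\delta>1$. The solution of VI(F,C) is denoted by $u^*$.

Nonexpansive mappings $T_1,\dots,T_N:H\to H$ and weights $\delta_{ni}\in(0,1]$ generate the $W$-mappings (see [10])

$$U_{n0}=I,\qquad U_{ni}=\delta_{ni}T_iU_{n,i-1}+(1-\delta_{ni})I\quad(1\le i\le N),\qquad W_n=U_{nN}. \tag{3.1}$$

**Algorithm 3.1** [7]. Choose $\alpha_n\in[a,b]\subset(0,1)$, $\lambda_n\in(0,1)$, $\theta_n\in(0,1]$, and $\mu_n\in(0,2\eta/k^2)$ for $n\ge1$. Starting from $u_0\in H$, put, for $n\ge0$,

$$u_{n+1}=W_nu_n-\lambda_{n+1}\mu_{n+1}F(W_nu_n)+\alpha_{n+1}(u_n-W_nu_n)+\theta_{n+1}\bigl(W_nu_n-g(W_nu_n)\bigr). \tag{3.2}$$

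The next two assumptions are not displayed in [7, Theorem 3.2], but both are used in [7, (3.7)]. Example 3.5 shows that the theorem is false if either is omitted.

**(A)** $T_iu^*=u^*$ for every $i$. This holds in the intended situation $C=\bigcap_i\operatorname{Fix}(T_i)$.

**(B)** The Lipschitz and strong monotonicity inequalities for $F$ and $g$ hold at the pairs $(W_nu_n,u^*)$. This is automatic if they hold on all of $H$, or if every $W_nu_n$ lies in $C$.

**Theorem 3.2** (Yu and Chen [7]). *In the above setting, assume (A), (B), and $g(u^*)=u^*$. Suppose that $\delta_{n+1,i}-\delta_{ni}\to0$ for each $i$, and that*

*(i) $\lambda_n\to0$ and $\sum\lambda_n=\infty$;*

*(ii) $0<\theta_n\le2(1-a)(\delta-1)/(\sigma^2-1)$;*

*(iii) $\theta_n\to0$ and $\lambda_n/\theta_n\to0$.*

*Then $u^*$ solves GVI(F,g,C), and the iterates (3.2) converge to $u^*$ in norm.*

*Proof.* Since $g(u^*)=u^*\in C$, inequality (1.4) is (1.2) applied to the point $g(x)\in C$. It remains to show that $s_n:=\|u_n-u^*\|\to0$.

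*Step 1. $W_n$ does not increase the distance to $u^*$.* By (A) and (3.1),

$$\|U_{ni}u_n-u^*\|\le\delta_{ni}\|U_{n,i-1}u_n-u^*\|+(1-\delta_{ni})s_n.$$

Induction on $i$ gives $\|W_nu_n-u^*\|\le s_n$.

*Step 2. Estimate for one iteration.* Write $\alpha,\lambda,\mu,\theta$ for the parameters with index $n+1$, and put

$$w=W_nu_n,\qquad z=w-u^*,\qquad v=g(w)-w,\qquad t=\frac{\theta}{1-\alpha},\qquad\gamma=\delta-1>0.$$

Then (3.2) reads

$$u_{n+1}-u^*=\alpha(u_n-u^*)+(1-\alpha)(z-tv)-\lambda\mu F(w). \tag{3.3}$$

Because $v=g(w)-g(u^*)-z$, assumption (B) gives

$$\langle v,z\rangle\ge\gamma\|z\|^2,\qquad\|v\|\le(\sigma+1)\|z\|,\qquad\|F(w)\|\le k\|z\|+\|F(u^*)\|.$$

Since $t\le\theta_{n+1}/(1-b)\to0$, Lemma 2.1 applies with $L=\sigma+1$ for all large $n$. Using $\|z\|\le s_n$, we obtain

$$\begin{aligned}s_{n+1}&\le\alpha s_n+(1-\alpha)(1-\gamma t/2)s_n+\lambda\mu\bigl(ks_n+\|F(u^*)\|\bigr)\\&=\bigl(1-\gamma\theta/2+k\lambda\mu\bigr)s_n+\lambda\mu\|F(u^*)\|.\end{aligned} \tag{3.4}$$

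*Step 3. Convergence.* As $\{\mu_n\}$ is bounded, (iii) gives $\lambda_n\mu_n/\theta_n\to0$. Hence, for all large $n$,

$$s_{n+1}\le\Bigl(1-\frac{\gamma}{4}\theta_{n+1}\Bigr)s_n+\lambda_{n+1}\mu_{n+1}\|F(u^*)\|. \tag{3.5}$$

Also $\theta_n\ge\lambda_n$ eventually, so $\sum\theta_n=\infty$ by (i). Lemma 2.2 with $c_n=\gamma\theta_{n+1}/4$ yields $s_n\to0$. $\square$

**Remark 3.3.** We did not use (ii), the condition $\delta_{n+1,i}-\delta_{ni}\to0$, or the lower bound $a$. The proof needs only the following properties of the parameters:

$$0\le\alpha_n\le b<1,\qquad0<\theta_n\to0,\qquad\sum\theta_n=\infty,\qquad0\le\lambda_n\mu_n=o(\theta_n). \tag{3.6}$$

Moreover, $\{W_n\}$ may be any sequence of mappings with $\|W_nx-u^*\|\le\|x-u^*\|$ for all $x$. With (3.6) and the same assumptions on $F$ and $g$, the proof therefore also covers Algorithm 1.2 when $Tu^*=u^*$. Even $\lambda_n\equiv0$ is allowed, so it is $g$, rather than $F$, that drives the iterates to $u^*$.

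**Remark 3.4.** The proof includes cases that the statement in [7] allows but the argument there does not reach. The last step of that argument needs $\sum\lambda_n\mu_n=\infty$, which may fail when $\mu_n\to0$. The argument also uses $\operatorname{Fix}(W_n)=\bigcap_i\operatorname{Fix}(T_i)$, which may fail for weights in $(0,1]$: if $N=2$, $T_1=T_2=-I$, and $\delta_{n1}=\delta_{n2}=1$, then $W_n=I$.

**Example 3.5.** Take $H=\mathbb R$, $C=[-1,1]$, $F(x)=x$, and $g(x)=2x$ on $C$. Then $u^*=0$, $k=\eta=1$, and $\sigma=\delta=2$. Let $N=1$ and

$$\alpha_n=a=b=\tfrac12,\qquad\mu_n=1,\qquad\lambda_n=(n+8)^{-1},\qquad\theta_n=(n+8)^{-1/2}.$$

Conditions (i)–(iii) hold.

*Assumption (A) cannot be omitted.* Let $g(x)=2x$ on $\mathbb R$, $T_1\equiv1$, and $\delta_{n1}=1$. Then (B) holds, but

$$u_{n+1}-1=\tfrac12(u_n-1)-\lambda_{n+1}-\theta_{n+1},$$

so $u_n\to1\ne u^*$.

*Assumption (B) cannot be omitted.* Let $g(x)=2x-4(\max\{x-1,0\})^2$, $T_1=P_C$, and $\delta_{n1}=1/2$. Then $g$ is continuous and $\operatorname{Fix}(T_1)=C$, so (A) holds. If $u_n\ge1$, then $w=W_nu_n=(u_n+1)/2$ and

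$$u_{n+1}=(1-\lambda_{n+1}-\theta_{n+1})w+\tfrac12(u_n-w)+\theta_{n+1}(u_n-1)^2\ge\theta_{n+1}(u_n-1)^2.$$

Put $m=n+9$. If $u_n\ge m$, then

$$u_{n+1}\ge\frac{(m-1)^2}{\sqrt m}\ge\frac{3(m-1)^2}{m}\ge3(m-2)\ge m+1.$$

Thus $u_0=9$ gives $u_n\to\infty$.

## 4. Application to constrained generalized pseudoinverse

We finish by recovering the application in [7, Section 4], whose fixed point formulation is taken from [3]. Fix a nonempty closed convex set $K\subset H$, a bounded linear operator $A$ on $H$, and $d\in H$. Suppose that the closed convex set

$$S_d=\operatorname*{argmin}_{x\in K}\|Ax-d\|^2 \tag{4.1}$$

is nonempty. Let $\varphi:H\to\mathbb R$ be differentiable, with $\varphi'$ being $k$-Lipschitzian and $\eta$-strongly monotone on $H$.

**Definition 4.1.** The unique minimizer $\hat x$ of $\varphi$ on $S_d$ is denoted by $\hat A_{K,\varphi}(d)$. The mapping $\hat A_{K,\varphi}$ is called the $K$-constrained generalized pseudoinverse of $A$.

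Equivalently, $\hat x$ solves $\mathrm{VI}(\varphi',S_d)$. For $\tau>0$ with $\tau\|A\|^2\le2$, put

$$Tx=P_K\bigl(x-\tau A^*(Ax-d)\bigr). \tag{4.2}$$

**Theorem 4.2.** *Suppose that $g$ is $\sigma$-Lipschitzian and $\delta$-strongly monotone on $H$, with $\delta>1$ and $g(\hat x)=\hat x$. If the parameters satisfy (3.6), then for every $u_0\in H$ the iterates*

$$u_{n+1}=Tu_n-\lambda_{n+1}\mu_{n+1}\varphi'(Tu_n)+\alpha_{n+1}(u_n-Tu_n)+\theta_{n+1}\bigl(Tu_n-g(Tu_n)\bigr) \tag{4.3}$$

*converge in norm to $\hat A_{K,\varphi}(d)$. The same holds if $T$ is replaced by $W$-mappings $W_n$ generated by nonexpansive mappings that fix $\hat x$.*

*Proof.* For every $x\in H$,

$$\|x-\tau A^*Ax\|^2\le\|x\|^2-\tau(2-\tau\|A\|^2)\|Ax\|^2\le\|x\|^2.$$

Since $P_K$ is nonexpansive, so is $T$. The optimality condition for (4.1) is $\langle A^*(A\hat x-d),x-\hat x\rangle\ge0$ for all $x\in K$, and it says that $T\hat x=\hat x$. Both assertions now follow from Theorem 3.2 and Remark 3.3, with $F=\varphi'$ and $C=S_d$. $\square$
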